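# On the Edge of Unanimity: Full-Size Deviations in Approval-Based Multi-Winner Voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every approval election has a committee of size $k$ against which no set of $t$ candidates attracts more than a $t/(k+1)$ fraction of the voters. This Droop bound is tight for $t=1$. We study the opposite extreme, $t=k$, and ask how many seats are needed before *every* committee can be outvoted by all but $\ell$ of $n$ voters. For constant $\ell$, the Droop bound shows that $\Omega(n)$ seats are necessary, and party lists show that $O(n^2)$ suffice. We prove that the answer is $n^{3/2}$, up to logarithmic factors, whenever $5\le\ell\le(\log n)^{O(1)}$, with no restriction on the ballots or the number of candidates. We also give bounds that are independent of the number of voters. With $2k$ candidates, the worst-case fraction of voters that the best committee withholds from every rival lies between $k^{-5/6}$ and $k^{-2/3}$, up to logarithmic factors. The exponent is exactly $2/3$ if any two candidates are either clones or distinguished by a third of the voters.

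## 1 Introduction

An elected committee is hard to defend if almost everyone would rather have a particular other one. Condorcet's paradox shows that, for general preferences, this can happen to every outcome at once. Approval preferences are much more structured: each voter names the candidates she likes, and compares committees by how many of them they contain. It is natural to ask how much protection this structure gives.

One guarantee comes from *core stability* (Aziz et al., 2017), under which a coalition may object by proposing a set of candidates proportional to its size. Berker et al. (2025) cast the existence of core-stable committees as a max-min-max program over vote distributions. Its optimal values led them to the Droop quota, which they showed cannot be lowered. Becker, Greger and Peters (2026) have since proved that the Droop core is never empty.

This settles the best uniform price per seat. However, the extremal profile of Berker et al. uses only singleton deviations, as do the optimal solutions in their experiments. Is the Droop price also right for large deviations? For a deviation that may fill all $k$ seats, it leaves open the possibility that every committee is outvoted by all but a $1/(k+1)$ fraction of the electorate. We therefore ask:

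> *How many seats does an approval election with $n$ voters need for every committee to be outvoted almost unanimously?*

**Example 1 (Two benchmarks).** Suppose that each of $n$ voters approves her own list of $k=n(n-1)$ candidates. In any committee, some voter holds at least $n-1$ seats. Handing one of these to each other voter wins by $n-1$ votes to one.

With additive utilities in place of approvals, $k=n-1$ seats suffice. Take candidates $c_1,\dots,c_n$, with indices modulo $n$, and let voter $i$ value $c_j$ at $(j-i)\bmod n$. Every voter except $j$ would rather omit $c_{j-1}$ than $c_j$.

The answer for approval ballots turns out to be neither linear nor quadratic.

### 1.1 Supermajorities in Social Choice

Bounding the majority by which every outcome can be defeated is a classical problem. For convex preferences over a compact convex subset of $\mathbb R^d$, the bound is $d/(d+1)$ (Greenberg, 1979), and assumptions on the distribution of voters lower it to about 64% (Caplin and Nalebuff, 1988). For committees, Darmann (2013) studies the complexity of recognizing Condorcet winners. For binary issues, Constantinescu and Wattenhofer (2023) compute policies that survive a vote, and Day and Johnson (2024) give conditions for an undefeated outcome to exist. These last three works concern simple majorities.

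Closer to our setting, Fang (2026) evaluates the objective of Berker et al. on disjoint approval chains. For unrestricted approval profiles, the best earlier bound on our question that we know of is the one implied by the Droop core.

### 1.2 Our Contributions

Section 3 restricts the max-min-max program by deviation size. With sufficiently many candidates, the Droop price of $t<k$ seats is correct to within $k/(k-t)$ seats. A substantial discount is therefore possible only when $t$ is close to $k$.

Sections 4 and 5 contain the main result. We construct elections with $O(n^{3/2}\log^{7/2}n)$ seats in which every committee is outvoted by all but five voters. Conversely, outvoting every committee by all but $\ell$ voters requires $\Omega(n^{3/2}/(\ell^6\log^4 n))$ seats, however many candidates there are.

Section 6 removes the dependence on the number of voters, at the cost of a dependence on the candidates. When there are $O(k)$ candidates, we improve polynomially on the Droop guarantee for full-size deviations. The exponent is tight for separated profiles, defined below, and a gap remains without separation. The committees in these results are not claimed to be core-stable. Proofs of the lemmas are in the appendix.

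## 2 Preliminaries

There is a set $C$ of $m$ *candidates* and a committee size $0<k<m$. Write $\mathcal M_k$ for the set of $k$-*committees*, and $\mathcal M_{\le t}$ for the non-empty sets of at most $t$ candidates. Members of $\mathcal M_{\le k}$ are *deviations*. A *profile* assigns an approval set $A_i\subseteq C$ to each voter $i\in\{1,\dots,n\}$. A committee $W$ has *utility vector* $u_W=(|A_i\cap W|)_i$.

A *vote distribution* $\mathbf x\in\Delta(2^C)$ records the frequency of each ballot. The support of $W'$ against $W$ is
$$\operatorname{supp}_{\mathbf x}(W,W')=\sum_{A:\,|A\cap W'|>|A\cap W|}\mathbf x[A].$$
A voter who does not strictly prefer $W'$ is a *holdout*. Adding candidates to $W'$ creates no new holdouts, so we may always enlarge a deviation to size $k$.

**Definition 1.** An election is an *$\ell$-paradox* if every $k$-committee admits a deviation with at most $\ell$ holdouts. Let $K(n,\ell)$ be the least $k$ for which an $\ell$-paradox with $n$ voters exists, on any number of candidates.

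A ballot *separates* two candidates if it contains exactly one of them. Their distance $d_{\mathbf x}(c,c')$ is the mass of the ballots that separate them. We call $\mathbf x$ *$\gamma$-separated* if every distance is either $0$ or at least $\gamma$.

We write $z_+=\max(z,0)$, coordinatewise for vectors, and $|z|_{\mathbb T}$ for the distance from $z$ to the nearest integer. Implied constants are absolute, and a tilde hides polylogarithmic factors.

## 3 The Droop Quota, One Size at a Time

The size-restricted version of the program of Berker et al. is
$$\operatorname{val}(m,k,t)=\max_{\mathbf x}\ \min_{W\in\mathcal M_k}\ \max_{W'\in\mathcal M_{\le t}}\operatorname{supp}_{\mathbf x}(W,W').$$
Becker et al. (2026, Section 8) prove that every profile has a committee $W$ with
$$\operatorname{supp}_{\mathbf x}(W,W')\le \frac{|W'|}{k+1}\qquad\text{for all }W'.\tag{1}$$
Since there are finitely many committees, this extends to real distributions by taking limits. Away from $t=k$, the bound is almost exact.

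**Proposition 1.** *For $1\le t<k$ and all sufficiently large $m$,*
$$\frac tk-\frac1{k-t}\le\operatorname{val}(m,k,t)\le\frac t{k+1}.$$

*Proof.* The upper bound is (1). For the lower bound, put $p=t(k-t)/k^2$ and $\alpha=t/(k+1/p)$, so that $t/k-1/(k-t)\le\alpha<t/k$. Choose $n$ such that $pn$ and $\alpha n$ are integers. For each set of $pn$ voters, create $k$ candidates approved by exactly that set. Any further candidates are approved by nobody.

Under any committee, the $\alpha n$ worst-off voters have total utility at most $\alpha nkp$. Each of them has utility $u_i\le kp/(1-\alpha)<t$. List these voters, repeating voter $i$ consecutively $u_i+1\le t$ times. The list has length at most $\alpha n(kp+1)=tpn$. Deal it cyclically into $t$ piles. Each pile has at most $pn$ entries and no repetitions. Choosing distinct candidates that cover the respective piles improves all $\alpha n$ voters. ∎

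From now on, $t=k$. Inequality (1) and Example 1 give $n/\ell-1\le K(n,\ell)\le n(n-1)$ for $1\le\ell<n$. We improve each side in turn.

## 4 From Random Ballots to Paradoxes

**Theorem 1.** *For every sufficiently large $n$ there is $k_0=O(n^{3/2}\log^{7/2}n)$ with the following property. For all $k\ge k_0$ and $m\ge k+k_0$, there is a $1/3$-separated $5$-paradox with $n$ voters, $m$ candidates and $k$ seats.*

Our candidates come in opposing pairs, each of which splits the voters at random. An efficient fractional committee follows a weighted majority on every pair. The five heaviest voters are pivotal on at least about $k/\sqrt n$ pairs. Once this number is somewhat larger than $n$, ignoring these five frees enough seats to give everyone else a gain.

The difficulty is integrality. The gain is only polylogarithmic, whereas ordinary rounding errs by about $\sqrt n$ per voter. The next lemma supplies both the gain and the arithmetic structure needed to round more accurately.

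**Lemma 1.** *There is a constant $\kappa\in(0,1)$ such that, for all large $n$, there are $M=O(n^{3/2}\log n)$ vectors $a_1,\dots,a_M\in\{\pm1\}^n$ with the following properties.*

*Any two of $\pm a_1,\dots,\pm a_M,\pm\mathbf 1$ differ in at least $n/3$ coordinates. Further, let $L$ be any set of five voters, and let $\lambda\in[-\frac14,\frac14]^n$ vanish on $L$. Define*
$$S=\{j:|\lambda\cdot a_j|\le\tfrac54\},\qquad S^-=\{j:|\lambda\cdot a_j|<\tfrac54,\ a_j=-\mathbf 1\text{ on }L\},$$
$$\|\theta\|_\lambda=\min_{\beta\in\mathbb R}\big(|\beta|+\|\theta-\beta\lambda\|_2\big).$$
*Then $|S|\ge n$, and every $\theta\in\mathbb R^n$ that vanishes on $L$ satisfies*

- *(a) $\sum_{j\in S}(\theta\cdot a_j)^2\le\kappa^{-1}|S|\,\|\theta\|_\lambda^2\ln n$;*
- *(b) $\sum_{j\in S^-}|(\theta\cdot a_j)_+|_{\mathbb T}^2\ge\kappa|S|$, provided that $\|\theta\|_\infty\le\frac18\le\|\theta\|_\lambda$.*

Note that $\|\cdot\|_\lambda$ is a norm and that $\|\theta\|_\lambda\ge\|\theta\|_\infty$.

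**Lemma 2.** *There is $H=O(\log^2n)$ such that, for all $L,\lambda$ as in Lemma 1 and all $y\in\mathbb R^S$, some $y'\in(2\mathbb Z)^S$ satisfies*
$$\|y'-y\|_\infty\le H\qquad\text{and}\qquad\Big|\sum_{j\in S}(y'_j-y_j)a_{ji}\Big|\le H\quad\text{for all }i\notin L.$$

*Proof of Theorem 1.* Choose an even integer $R\ge H$ with $R=O(\log^{5/2}n)$ and
$$16\kappa R-H\sqrt{\kappa^{-1}\ln n}>H.\tag{2}$$
For each $j$, create $R$ candidates approved by $\{i:a_{ji}=1\}$ and $R$ candidates approved by the remaining voters. Put $k_0=RM$. First suppose that $k=k_0$ and $m=2k_0$.

Let $B$ be the matrix with columns $a_j$. A committee $W$ has utility vector $\frac12(k\mathbf 1+Bz)$, where $z_j\in[-R,R]$ is the number of its members of the first kind minus the number of the second kind. Conversely, every $z\in[-R,R]^M$ with even entries arises from a $k$-committee: take $(R+z_j)/2$ and $(R-z_j)/2$ candidates of the two kinds. Fix $W$ and its vector $z$.

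*Step 1: choosing the holdouts.* Let $z^*$ maximize $\min_i(Bz^*-Bz)_i$ over $[-R,R]^M$. Then $Bz^*\ge Bz$. By linear programming duality, $z^*$ also maximizes $\lambda^*\cdot Bz^*$ over this cube for some non-zero $\lambda^*\ge0$. Hence $z_j^*=R\operatorname{sign}(\lambda^*\cdot a_j)$ whenever $\lambda^*\cdot a_j\ne0$.

Let $L$ index five largest coordinates of $\lambda^*$, and rescale so that they sum to $5/4$. Setting them to zero gives a vector $\lambda$ as in Lemma 1. We have $z_j^*=\pm R$ for $j\notin S$, and $z_j^*=-R$ for $j\in S^-$.

*Step 2: a fractional improvement.* We claim that some $y\in[-(R-H),R-H]^S$ satisfies
$$\sum_{j\in S}(y_j-z_j^*)a_{ji}>H\qquad\text{for all }i\notin L.\tag{3}$$
Let $\theta$ be a probability vector vanishing on $L$, and write $t_j=\theta\cdot a_j$. Property (b), applied to $\theta/(8\|\theta\|_\lambda)$, gives $\sum_{S^-}(t_j)_+\ge8\kappa|S|\|\theta\|_\lambda$. Together with (a) and Cauchy–Schwarz, this yields
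$$\begin{aligned}\max_y\sum_{j\in S}(y_j-z_j^*)t_j&=\sum_{j\in S}\big(R|t_j|-z_j^*t_j\big)-H\sum_{j\in S}|t_j|\\&\ge2R\sum_{j\in S^-}(t_j)_+-H\sum_{j\in S}|t_j|\\&\ge\big(16\kappa R-H\sqrt{\kappa^{-1}\ln n}\big)\,|S|\,\|\theta\|_\lambda.\end{aligned}$$
Since $|S|\|\theta\|_\lambda\ge n\|\theta\|_\infty\ge1$, this exceeds $H$ by (2). The minimax theorem now gives (3).

*Step 3: rounding.* Round $y$ by Lemma 2, and keep $z^*$ outside $S$. The resulting vector has even entries in $[-R,R]$. Every voter outside $L$ strictly prefers the corresponding committee to $W$.

For larger $k$ and $m$, add $k-k_0$ candidates approved by everyone and $m-k-k_0$ approved by nobody. Every committee is weakly dominated by one consisting of all the universally approved candidates and $k_0$ original ones. Apply the argument above to these $k_0$. Separation follows from the first property in Lemma 1. ∎

## 5 A Matching Bound on the Number of Seats

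**Theorem 2.** *There is a constant $c>0$ such that, for all $n\ge2$ and $\ell\ge1$,*
$$K(n,\ell)\ge\frac{c\,n^{3/2}}{\ell^6\ln^4n}.$$

We give every voter a utility target, and choose the committee that minimizes the total squared shortfall. A nearly unanimous deviation would reduce nearly all shortfalls, so its few holdouts must account for a large part of this objective. We show that suitable random targets prevent this, unless the set of utility vectors is wide.

Let $Q$ be the convex hull of the vectors $u_W$ with $W\in\mathcal M_k$. Its *Gaussian width* is $w=\mathbb E\max_{u\in Q}g\cdot u$, where $g\sim N(0,I_n)$. For a set $L$ of voters, define the closed convex set
$$P_L=\{v\in\mathbb R^n:\text{some }u\in Q\text{ has }u_i\ge v_i\text{ for all }i\notin L\}.$$
For targets $\xi\in\mathbb R^n$, let $F_L(\xi)=\frac12\operatorname{dist}(\xi,P_L)^2$. Its gradient $\mu_L$ is $\xi$ minus the projection of $\xi$ onto $P_L$. The usual inequality for projections reads
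$$\|r-\mu_L\|_2^2\le\|r\|_2^2-\|\mu_L\|_2^2\qquad\text{whenever }\xi-r\in P_L.\tag{4}$$
We drop the subscript when $L=\emptyset$. Thus $\mu=(\xi-u)_+$ for any $u\in Q$ of least squared shortfall, and $\mu_i$ denotes its $i$-th coordinate. The cost of integrality is
$$\Delta(\xi)=\min_{W\in\mathcal M_k}\tfrac12\|(\xi-u_W)_+\|_2^2-F(\xi).$$

**Lemma 3.** *Let $\xi=\xi^0+\sigma g$, where $\xi^0\in\mathbb R^n$ and $\sigma>0$. Then*
$$\mathbb E\Delta\le\frac{nw}{2\sigma}\qquad\text{and}\qquad\mathbb E[g\cdot\mu]\ge\sigma\sum_i\Pr[\mu_i>0]-w.$$

*Proof of Theorem 2.* Consider an $\ell$-paradox. If $c$ is small, the claim is trivial unless $n$ is large, $\ell\le n^{1/4}$ and $k\le n^2$. Assume all three.

*Step 1: the width is small.* No $\ell+1$ voters commonly approve $k$ candidates, since they would all hold out against any deviation from that committee. The candidates therefore have at most $(n+1)^\ell+kn^{\ell+1}$ distinct sets of supporters. The standard bound on a maximum of Gaussians gives
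$$w=O\big(k\sqrt{n\ell\ln n}\big).\tag{5}$$

*Step 2: choosing the targets.* Put $\beta=2\sqrt{\ln n}$ and $\sigma=n/(16\beta\ell^2\ln n)$. The probability $\Pr[\mu_i>0]$ is continuous in $\xi^0$. It lies between $\Pr[\xi_i>k]$ and $\Pr[\xi_i>0]$. The Poincaré–Miranda theorem, applied on a large box, thus gives $\xi^0$ with
$$\Pr[\mu_i>0]=\frac1{2\ell}\qquad\text{for every }i.$$

*Step 3: no small set matters much.* For $|L|=\ell$, let $G_L=F-F_L\ge0$. Taking $r=\mu$ in (4) shows that $\|\nabla G_L\|_2^2\le2G_L$. Hence $\sqrt{2G_L}$ is $1$-Lipschitz.

With probability at least $1/2$, the vector $\mu$ vanishes on $L$. It is then also normal to $P_L$ at $\xi-\mu$, so $G_L=0$. Gaussian concentration about the median gives $\Pr[G_L>\sigma^2s]\le e^{-s}$ for $s\ge0$. By a union bound,
$$\mathbb E\max_{|L|=\ell}G_L\le\sigma^2(\ell\ln n+1)\le2\sigma^2\ell\ln n.\tag{6}$$
Each $\mu_i$ is also $1$-Lipschitz with median zero, so $\mathbb E\mu_i^2\le2\sigma^2$.

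*Step 4: using the paradox.* Let $W$ attain the minimum in the definition of $\Delta$, and put $r=(\xi-u_W)_+$. Some $k$-committee gives at least one more unit to every voter outside some set $L$ of size $\ell$. Therefore
$$F_L\le\tfrac12\sum_i(r_i-1)^2=F+\Delta-\|r\|_1+\tfrac n2.$$
By (4), $\|r-\mu\|_1\le\sqrt{2n\Delta}\le\Delta+n/2$. Hence $\|\mu\|_1\le G_L+2\Delta+n$. Inequality (6) and Lemma 3 give
$$\mathbb E\|\mu\|_1\le2\sigma^2\ell\ln n+nw/\sigma+n.$$

Since $\mathbb E(g_i-\beta)_+^2\le1/(2n^2)$, Cauchy–Schwarz gives $\mathbb E[g\cdot\mu]\le\beta\,\mathbb E\|\mu\|_1+\sigma$. The second part of Lemma 3 now yields
$$\frac{\sigma n}{2\ell}\le2\beta\sigma^2\ell\ln n+(\sigma+\beta n)+\Big(1+\frac{\beta n}{\sigma}\Big)w.$$
The first term on the right equals $\sigma n/(8\ell)$. The second is at most $\sigma n/(8\ell)$, because $n$ is large and $\ell\le n^{1/4}$. The third is at most $2\beta nw/\sigma$. It follows that
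$$w\ge\frac{\sigma^2}{8\beta\ell}=\Omega\Big(\frac{n^2}{\ell^5\ln^{7/2}n}\Big).$$
Comparing this with (5) proves the theorem. ∎

Theorems 1 and 2 answer our question.

**Corollary 1.** *If $5\le\ell\le(\log n)^{O(1)}$, then $K(n,\ell)=\widetilde\Theta(n^{3/2})$. If $5\le\ell\le n^{o(1)}$, then $K(n,\ell)=n^{3/2+o(1)}$.*

## 6 Any Number of Voters

Theorem 2 says nothing when the holdouts are a small fraction of an enormous electorate. For that case we return to vote distributions. Define
$$\operatorname{hold}(\mathbf x)=1-\min_{W\in\mathcal M_k}\ \max_{W'\in\mathcal M_{\le k}}\operatorname{supp}_{\mathbf x}(W,W').$$
The minimum of this quantity over $\mathbf x$ is $1-\operatorname{val}(m,k,k)$. The Droop bound (1) gives $\operatorname{hold}(\mathbf x)\ge1/(k+1)$.

**Theorem 3.** *There is a constant $c_0>0$ such that, for all $0<k<m$:*

- *(i) if $\mathbf x$ is $\gamma$-separated, with $0<\gamma\le1$, then $\operatorname{hold}(\mathbf x)\ge c_0\gamma\,(k^2\ln m)^{-1/3}$;*
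- *(ii) every $\mathbf x$ satisfies $\operatorname{hold}(\mathbf x)\ge c_0\,m^{-1/2}k^{-1/3}(\ln m)^{-2/3}$.*

The committee will be a winner of weighted approval voting, with weights chosen to leave few near-ties. For a non-negative measure $\mathbf y$ on ballots, we use the inner product and norm of $L^2(\mathbf y)$. Let $f_c(A)=\mathbf 1[c\in A]$. Under weights $\lambda:2^C\to\mathbb R$, the *score* of $c$ is $\langle\lambda,f_c\rangle$.

**Lemma 4.** *The following holds for every sufficiently small constant $c_0>0$. Let $\mathbf y$ have mass at most $1$, let $k^{-1/3}\le\gamma\le1$, and put $\varepsilon=c_0\gamma(k^2\ln m)^{-1/3}$. There are weights $\lambda:2^C\to[0,2]$ with $\|\lambda-1\|\le\frac14$, and a committee $W$ of $k$ highest-scoring candidates, with this property: every family of disjoint pairs $(c,c')\in W\times(C\setminus W)$ satisfying*
$$\langle\lambda,f_c-f_{c'}\rangle\le2\varepsilon\qquad\text{and}\qquad d_{\mathbf y}(c,c')\ge\gamma$$
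*has fewer than $1/(16\varepsilon)$ members.*

Near-ties between similar candidates may remain. We deal with them by discarding the voters who are most sensitive to them.

**Lemma 5.** *For every $\mathbf x$ and $\gamma>0$, there is a measure $0\le\mathbf y\le\mathbf x$ of mass at least $1/2$ such that no ballot of positive $\mathbf y$-mass separates more than $15\gamma m\ln m$ disjoint pairs with $d_{\mathbf y}(c,c')<\gamma$.*

*Proof of Theorem 3.* For (i), take $\mathbf y=\mathbf x$ and $D=0$. For (ii), put $\gamma=k^{1/3}m^{-1/2}(\ln m)^{-1/3}\le1$, take $\mathbf y$ from Lemma 5, and let $D=15\gamma m\ln m$. In both cases, the claimed bound is $\varepsilon=c_0\gamma(k^2\ln m)^{-1/3}$, and $\varepsilon D\le15c_0$. Moreover, a ballot of positive $\mathbf y$-mass separates at most $D$ disjoint pairs at distance below $\gamma$.

If $\gamma<k^{-1/3}$, then $\varepsilon\le1/(k+1)$ and (1) suffices. Otherwise, take $\lambda$ and $W$ from Lemma 4. Suppose that the holdouts $L$ against some $W'\in\mathcal M_k$ have $\mathbf x$-mass below $\varepsilon$. Pair the members $c$ of $W\setminus W'$ with the members $c'$ of $W'\setminus W$ arbitrarily. Since $\langle\lambda,1\rangle\ge\frac14$ and every ballot outside $L$ gains at least one unit,
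$$\frac14-2\varepsilon\le\sum_{(c,c')}\langle\lambda\mathbf 1_{L^c},f_{c'}-f_c\rangle=\sum_{(c,c')}\Big(\langle\lambda\mathbf 1_L,f_c-f_{c'}\rangle-\langle\lambda,f_c-f_{c'}\rangle\Big).$$
In each summand, the first term is at most $2\varepsilon$, and the score gap subtracted from it is non-negative. By Lemma 4, the pairs at distance at least $\gamma$ contribute less than $1/8$ in total. The other pairs contribute at most $2\varepsilon D\le30c_0$. For small $c_0$, this is a contradiction. ∎

Taking $n=\Theta(k^{2/3}/\log^{7/3}k)$ in Theorem 1 gives the upper bounds in the following corollary.

**Corollary 2.** *If $2k\le m\le k^{O(1)}$, the minimum of $\operatorname{hold}(\mathbf x)$ over $1/3$-separated distributions is $\widetilde\Theta(k^{-2/3})$. If $2k\le m=O(k)$, then without any separation assumption,*
$$\widetilde\Omega(k^{-5/6})\le1-\operatorname{val}(m,k,k)\le\widetilde O(k^{-2/3}).$$

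## 7 Conclusion & Future Directions

An almost unanimous paradox among $n$ approval voters needs about $n^{3/2}$ seats, and random opposing candidates attain this bound. Three questions remain open.

First, our construction leaves five holdouts. For $1\le\ell\le4$, Theorem 2 still applies, but our only upper bound is quadratic.

Second, we have not determined $\operatorname{val}(m,k,k)$ for unrestricted distributions. We conjecture that $1-\operatorname{val}(m,k,k)=k^{-2/3+o(1)}$ for all $m\ge2k$.

Third, Theorem 3 protects only against deviations with overwhelming support. It would be interesting to know how much of this protection can be combined with core stability.

## A On Section 4

### A.1 Proof of Lemma 1

Let $a$ be uniform on $\{\pm1\}^n$. Put $\chi(z)=(\frac54-|z|)_+$ and $b=1/(1+\|\lambda\|_2)\ge n^{-1/2}$. We first show that
$$\mathbb E\big[\chi(\lambda\cdot a)\,|\theta\cdot a|_{\mathbb T}^2\big]=\Omega(b)\qquad\text{if }\|\theta\|_\infty\le\tfrac18\le\|\theta\|_\lambda.\tag{7}$$

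We use Selberg's minorant (see Vaaler, 1985):
$$\phi(z)=\frac{\sin^2\pi z}{\pi^2z^2(1-z^2)}=\int_{-1}^1\hat\phi(s)e^{2\pi\mathrm isz}\,ds,\qquad\hat\phi(s)=1-|s|+\frac{\sin2\pi|s|}{2\pi}\in[0,1].$$
The product formula for the sine gives $\phi(z)\le(1-z^2)_+$. Hence $\phi(z)\le2\chi(z')$ whenever $|z-z'|\le\frac14$.

Every factor $\cos(2\pi s\lambda_i)$ is non-negative for $|s|\le1$. For $|s|\le b/10$, their product is at least $1-2\pi^2s^2\|\lambda\|_2^2\ge0.8$, and $\hat\phi(s)\ge0.9$. Thus
$$\mathbb E\phi(\lambda\cdot a)=\int_{-1}^1\hat\phi(s)\prod_i\cos(2\pi s\lambda_i)\,ds\ge\frac b8.\tag{8}$$

*Case 1: $\|\theta\|_\lambda\ge4$.* Here $\|\theta+s\lambda\|_2\ge3$ for $|s|\le1$. Using $|\cos2\pi z|\le e^{-2z^2}$ for $|z|\le3/8$, we get
$$\big|\mathbb E[\phi(\lambda\cdot a)\cos(2\pi\theta\cdot a)]\big|\le\int_{-1}^1e^{-2\|\theta+s\lambda\|_2^2}\,ds\le e^{-9}\min\Big(2,\frac{\sqrt\pi}{\|\lambda\|_2}\Big)\le4e^{-9}b.$$
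Subtract this from (8). Since $0\le1-\cos2\pi z\le2\pi^2|z|_{\mathbb T}^2$, we obtain (7).

*Case 2: $\|\theta\|_\infty\le1/256$.* Apply Case 1 to $32\theta$, and use $|32z|_{\mathbb T}\le32|z|_{\mathbb T}$.

*Case 3: $|\theta_i|>1/256$ for some $i$.* Obtain $\lambda'$ from $\lambda$ by setting coordinate $i$ to zero. Fix the other coordinates of $a$. Both values of $a_i$ give $\chi(\lambda\cdot a)\ge\phi(\lambda'\cdot a)/2$, and at least one gives $|\theta\cdot a|_{\mathbb T}\ge1/256$. Now (7) follows from (8) for $\lambda'$.

Draw $M=\lceil C_1n^{3/2}\ln n\rceil$ independent copies $a_1,\dots,a_M$ of $a$, where $C_1$ is a large constant. We check that each property holds with probability $1-o(1)$. The statement about differing coordinates follows from Hoeffding's inequality.

For (b), consider
$$\psi(a)=\mathbf 1[a=-\mathbf 1\text{ on }L]\;\chi(\lambda\cdot a)\;|(\theta\cdot a)_+|_{\mathbb T}^2\in[0,1].$$
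By independence and the symmetry $a\mapsto-a$, its expectation is $1/64$ times that in (7). The Berry–Esseen theorem gives $\Pr[|\lambda\cdot a|\le2]=O(b)$. For fixed $(L,\lambda,\theta)$, Chernoff bounds therefore give
$$\sum_j\psi(a_j)=\Omega(Mb)\qquad\text{and}\qquad|\{j:|\lambda\cdot a_j|\le2\}|=O(Mb),$$
except with probability $e^{-\Omega(Mb)}\le e^{-\Omega(C_1n\ln n)}$.

For each $L$, the set of pairs $(\lambda,\theta)$ allowed in (b) contains an $n^{-3}$-net, in the sup norm, of size $e^{O(n\ln n)}$. Take a union bound over all $L$ and all net points. Passing to a nearby net point changes $\lambda\cdot a$, $\psi(a)$ and $b$ by $O(n^{-2})$, which is negligible compared with $b$. So $\sum_j\psi(a_j)=\Omega(Mb)$ and $|S|=O(Mb)$ for all allowed triples. This proves (b). It also gives $|S|=\Omega(Mb)\ge n$, because $\theta=e_i/8$ is allowed for any $i\notin L$.

For (a), note that $\mathbb Ee^{(v\cdot a)^2/4}\le\sqrt2$ for every unit vector $v$. For a fixed set $T$ of indices, it follows that
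$$\Pr\Big[\sum_{j\in T}(v\cdot a_j)^2>C_2|T|\ln n\Big]\le\big(\sqrt2\,n^{-C_2/4}\big)^{|T|}.$$
For a large constant $C_2$, take a union bound over all $T$ with $|T|\ge n$ and over a $\frac12$-net of the sphere of size at most $5^n$. We obtain $\sum_{j\in T}(v\cdot a_j)^2=O(|T|\|v\|_2^2\ln n)$ for all such $T$ and all $v$. Apply this with $T=S$ and $v=\theta-\beta\lambda$, where $\beta$ attains $\|\theta\|_\lambda$. Since $|\beta\lambda\cdot a_j|\le\frac54|\beta|$ on $S$, property (a) follows. ∎

### A.2 Proof of Lemma 2

Fourier methods for rounding random systems appear in Hoberg and Rothvoss (2019). We use the following known lattice fact (Banaszczyk, 1995; Micciancio and Regev, 2007; Peikert, 2008), and include its proof.

**Fact.** *Let $\Lambda\subset\mathbb R^d$ be a lattice with span $V$, and let $\Lambda^*\subset V$ be its dual. If every non-zero vector of $\Lambda^*$ has sup norm at least $\delta$, then every point of $V$ is within sup distance $\ln(8d)/(\pi\delta)$ of $\Lambda$.*

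*Proof.* Write $\omega_s(X)=\sum_{x\in X}e^{-\pi\|x\|_2^2/s^2}$, and define $r>0$ by $2de^{-\pi r^2}=\frac14$. Let $\Gamma$ be any lattice spanning $V$. Poisson summation gives $\omega_s(\Gamma+v)\le\omega_s(\Gamma)$ for all $v\in V$. Completing the square then shows that, for any $p\in\mathbb R^d$,
$$\sum_{x\in\Gamma+v}e^{-\pi\|x\|_2^2/s^2}e^{2\pi x\cdot p/s^2}\le e^{\pi\|p\|_2^2/s^2}\omega_s(\Gamma).$$
Taking $p=\pm rse_i$, the points of $\Gamma+v$ with sup norm at least $rs$ have total weight at most $\frac14\omega_s(\Gamma)$.

Apply this to $\Lambda^*$ with parameter $\delta/r$. It gives $\omega_{\delta/r}(\Lambda^*\setminus\{0\})\le\frac13$. For $s=r/\delta$, Poisson summation therefore gives $\omega_s(\Lambda+v)\ge\frac12\omega_s(\Lambda)$. So some point of $\Lambda+v$ has sup norm below $rs=r^2/\delta$. ∎

Let $B_S$ be the matrix with columns $a_j$ for $j\in S$, with the rows in $L$ replaced by zeros. Consider the lattice $\Lambda=\{(y,B_Sy):y\in\mathbb Z^S\}$. We verify the hypothesis of the Fact with $\delta=\kappa^2/\ln n$. Rounding $y/2$ and doubling then proves the lemma.

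A vector of $\Lambda^*$ has the form $(\rho,\theta)$, where
$$\theta=B_S\rho\qquad\text{and}\qquad v:=\rho+B_S^{\mathsf T}\theta\in\mathbb Z^S.$$
Suppose that it is non-zero and has sup norm below $\delta$. Then $\theta\ne0$, since otherwise $\rho$ would be integral and hence zero. Write $t_j=\theta\cdot a_j$ and $\nu=\|\theta\|_\lambda>0$.

Let $p=\lfloor\sqrt\kappa/(8\delta)\rfloor$. We have $\|p\theta\|_\infty\le\frac18$, and $|pt_j|_{\mathbb T}^2\le\kappa/64$ for all $j\in S$. So $p\theta$ violates the conclusion of (b). This forces $p\nu<\frac18$, and hence $\nu=O(1/\ln n)$.

Each $v_j$ is the integer nearest to $t_j$, so $|v_j|\le2|t_j|$. By (a),
$$\|v\|_1\le\|v\|_2^2\le4\kappa^{-1}|S|\nu^2\ln n.\tag{9}$$
For large $n$, it follows that $v$ has at most $\kappa|S|$ non-zero entries.

Now apply (b) to $\theta/(8\nu)$. The indices with $v_j\ne0$ contribute at most $\kappa|S|/4$. The others satisfy $t_j=-\rho_j$. Therefore $\|\rho\|_2^2\ge48\kappa|S|\nu^2$. On the other hand, (9) gives
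$$\|\rho\|_2^2\le\|\rho\|_2^2+\|\theta\|_2^2=\rho\cdot v\le\delta\|v\|_1\le4\kappa|S|\nu^2.$$
This is a contradiction. ∎

## B On Section 5

### B.1 Proof of Lemma 3

We use the fact that the divergence of a projection is the dimension of the face that it hits, an idea from statistics (Meyer and Woodroofe, 2000). For $\eta\in(0,1)$, let $u(\xi)$ be the unique minimizer over $Q$ of
$$\tfrac12\|(\xi-u)_+\|_2^2+\tfrac\eta2\|(u-\xi)_+\|_2^2.$$
Let $\mathcal F$ be the face of $Q$ that contains $u(\xi)$ in its relative interior, and put $d(\xi)=\dim\mathcal F$. By first-order optimality, $u(\xi)$ is the projection of $\xi$ onto the affine hull of $\mathcal F$, with respect to a diagonal inner product whose weights are $1$ or $\eta$.

Thus $u$ is a continuous selection from finitely many affine maps. It is therefore Lipschitz, and its Jacobian is almost everywhere that of the selected map. This Jacobian is conjugate, by a diagonal matrix, to an orthogonal projection of rank $d(\xi)$. Its diagonal entries are consequently non-negative and sum to $d(\xi)$. Put $r^\eta=(\xi-u)_+$. Gaussian integration by parts gives
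$$\sigma\,\mathbb Ed=\mathbb E[g\cdot u]\le w,\qquad\mathbb E[g\cdot r^\eta]\ge\sigma\sum_i\Pr[r_i^\eta>0]-\sigma\,\mathbb Ed.\tag{10}$$

Optimality of $u(\xi)$ also implies
$$\tfrac12\|r^\eta\|_2^2\le F(\xi)+\tfrac\eta2\max_{v\in Q}\|\xi-v\|_2^2.\tag{11}$$
By (4), $r^\eta\to\mu$ as $\eta\to0$. Dominated convergence and Fatou's lemma turn (10) into the second claim.

For the first claim, view $Q$ as the linear image of $\{z\in[0,1]^C:\sum_cz_c=k\}$. Choose a vertex $z$ of the fiber over $u(\xi)$. The smallest face of the former polytope that contains $z$ maps injectively into $\mathcal F$. Hence $z$ has at most $d+1$ fractional coordinates.

Round $z$ as in Srinivasan (2001): repeatedly move mass between two fractional coordinates, with mean zero, until one of them is integral. This reaches a committee $W$ in at most $d$ steps, each of which changes every utility by at most $1$. So $u_W-u$ has mean zero and mean squared norm at most $nd$. The function $v\mapsto\frac12\|(\xi-v)_+\|_2^2$ has a $1$-Lipschitz gradient. Thus some $W$ satisfies
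$$\tfrac12\|(\xi-u_W)_+\|_2^2\le\tfrac12\|r^\eta\|_2^2+\tfrac12nd.$$
Take expectations, use (10) and (11), and let $\eta\to0$. ∎

## C On Section 6

### C.1 Proof of Lemma 4

The idea of creating margins by maximizing a convex function goes back to Bang (1951) and, for bounded perturbations, to Nazarov (1998). Let $h(\lambda)$ be the sum of the $k$ highest scores. Put
$$\nu=\frac{\gamma}{400\varepsilon},\qquad\beta=\frac{\gamma}{3200k\varepsilon^2},\qquad J(\zeta)=\frac k\beta\ln\sum_ce^{\beta\langle\zeta,f_c\rangle}.$$
Choose $\zeta:2^C\to[-1,1]$ to maximize
$$\Psi(\zeta)=h(1+\zeta)-J(\zeta)-\nu\|\zeta\|^2.$$
Let $\lambda=1+\zeta$, and let $W$ consist of $k$ highest-scoring candidates. We have $h(1+\zeta)\le h(1)+J(\zeta)$. Comparing $\Psi(\zeta)$ with $\Psi(0)$ thus gives
$$\|\zeta\|^2\le\frac{k\ln m}{\beta\nu}=O(c_0^3\gamma)\le\frac\gamma{16}.$$
In particular, $\|\lambda-1\|\le\frac14$, and the complement of $U=\{A:|\zeta(A)|\le\frac12\}$ has mass at most $\gamma/2$.

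Suppose that there are $q=\lceil1/(16\varepsilon)\rceil$ disjoint pairs $(c_j,c_j')$ as in the statement. The functions $v_j=(f_{c_j'}-f_{c_j})\mathbf 1_U$ satisfy $\|v_j\|^2\ge\gamma/2$. Let $V:\mathbb R^q\to L^2(\mathbf y)$ send $e_j$ to $v_j$, and put $\Gamma=V^*V$. With $\alpha^2=16\varepsilon^2/\gamma$ and $g\sim N(0,I_q)$, define
$$Z=\alpha V\big(\Gamma+\tfrac\gamma4I\big)^{-1/2}g.$$
This centered Gaussian function is supported on $U$. We estimate the effect of adding it to $\zeta$.

*The gain.* The covariance of $V^*Z$ is $\alpha^2\Gamma^2(\Gamma+\frac\gamma4I)^{-1}\succeq\alpha^2(\Gamma-\frac\gamma4I)$. So each $\langle Z,v_j\rangle$ has standard deviation at least $2\varepsilon$. Swapping exactly those pairs whose order has been reversed gives
$$\mathbb Eh(\lambda+Z)-h(\lambda)\ge\sum_j\mathbb E\big(\langle Z,v_j\rangle-2\varepsilon\big)_+\ge2q\varepsilon\,\mathbb E(g_1-1)_+\ge\frac{q\varepsilon}7.$$

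*The penalties.* The covariance operator of $Z$ is at most $\alpha^2I$ and has rank at most $q$. The quadratic penalty thus rises in expectation by at most $\nu\alpha^2q=q\varepsilon/25$. Since $\|f_c\|\le1$, Jensen's inequality shows that $J$ rises in expectation by at most $k\beta\alpha^2/2=1/400\le q\varepsilon/25$. Altogether,
$$\mathbb E\Psi(\zeta+Z)\ge\Psi(\zeta)+\frac1{300}.$$

*Returning to the box.* Clip $\zeta+Z$ to $[-1,1]$. This does not increase the quadratic penalty, and $h-J$ is $2k$-Lipschitz in $L^1(\mathbf y)$. For every ballot $A$,
$$\operatorname{Var}Z(A)\le\frac{4\alpha^2q}{\gamma}\le\frac{8\varepsilon}{\gamma^2}\le10c_0k^{-1/3}.$$
The expected loss from clipping is therefore at most
$$2k\max_A\mathbb E\big(|Z(A)|-\tfrac12\big)_+=O\big(ke^{-k^{1/3}/(80c_0)}\big).$$
If $c_0$ is small, this is below $1/300$ for all $k\ge1$. That contradicts the choice of $\zeta$. ∎

### C.2 Proof of Lemma 5

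We use a smooth analogue of clustering by exponential shifts (Miller, Peng and Xu, 2013). Let
$$\Theta(\mathbf y)=\sum_{c\in C}\ln\sum_{b\in C}e^{-d_{\mathbf y}(c,b)/\gamma}\in[0,m\ln m].$$
Choose $0\le\mathbf y\le\mathbf x$ to maximize $\Theta(\mathbf y)+2m\ln m\sum_A\mathbf y[A]$. Comparison with $\mathbf x$ shows that $\mathbf y$ has mass at least $1/2$.

Let $\pi_c$ be the distribution on $C$ with $\pi_c(b)\propto e^{-d_{\mathbf y}(c,b)/\gamma}$. If $\mathbf y[A]>0$, lowering this coordinate cannot increase the objective. Differentiating gives
$$\sum_{c\in A}\pi_c(C\setminus A)+\sum_{c\notin A}\pi_c(A)\le2\gamma m\ln m.$$
Suppose that $c\in A$, $c'\notin A$ and $d_{\mathbf y}(c,c')<\gamma$. The triangle inequality gives $\pi_{c'}\ge e^{-2}\pi_c$, so this pair contributes at least $e^{-2}$ to the left-hand side. There are therefore at most $2e^2\gamma m\ln m\le15\gamma m\ln m$ disjoint pairs of this kind. ∎
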